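\documentclass[preprint,12pt]{elsarticle}
\biboptions{sort&compress}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\begin{document}
\begin{frontmatter}

\title{An information bound on learning with Restricted Boltzmann Machines and the critical size of sparse students}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A Restricted Boltzmann Machine (RBM) can learn from a teacher RBM only above a critical dataset size. For priors between Gaussian and binary, Manzan and Tantari predicted that this size, $\alpha_c$ examples per visible unit, does not depend on the student. We determine how far this independence can extend, for machines with one hidden unit and paramagnetic teachers from their family. The student has arbitrary bounded priors and any fixed temperature. If the visible units are Gaussian, weights of bounded mean square and a sub-Gaussian hidden prior suffice.

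We prove that a posterior sample with any nonvanishing overlap with the teacher must store an explicit amount of information about the dataset. When the teacher has Gaussian weights and a Gaussian hidden unit, the exact minimum at load $\alpha>\alpha_c$ is $\frac{\alpha}{2}[u-\log(1+u)]$ nats per weight, where $u=\sqrt{\alpha_c/\alpha^2}$. For these teachers, a student with ternary weights, exactly a fraction $\rho\to0$ of them nonzero, has critical size $(1+o(1))\,\alpha_c/(4\rho\log(1/\rho))$ after optimizing its temperature and hidden prior. For the other teachers this formula holds up to an absolute factor.
\end{abstract}

\begin{highlights}
\item For students with bounded priors, signal retrieval requires a minimum of stored information, however small the overlap.
\item For Gaussian teachers this minimum is found exactly, and nearly Gaussian hidden units approach it.
\item A sparse weight prior raises the critical size by an unbounded factor, at every fixed temperature.
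\end{highlights}

\end{frontmatter}

\section{Introduction}

A Restricted Boltzmann Machine (RBM) with one hidden unit $\tau$, visible units $s\in\R^N$ and weights $\xi\in\R^N$ generates examples according to
\begin{equation}\label{eq:rbm}
P(ds\,|\,\xi)=z(\xi)^{-1}\,\E_\tau\exp\Big(\sqrt{\beta/N}\;\tau\, s\cdot\xi\Big)\prod_{i=1}^N P_s(ds_i).
\end{equation}
Here $P_s$ is the visible prior, $\E_\tau$ averages over the hidden prior, and $\beta$ is the inverse temperature. In the \emph{teacher-student} problem one such machine produces $M\simeq\alpha N$ examples, and a second one draws its weights from the resulting posterior. The replica method predicts when the two weight vectors become correlated \cite{BGST,Huang,ACMT,TTT}.

Manzan and Tantari \cite{MT} let each prior of both machines interpolate between a Gaussian and a binary law. They found that the signal retrieval region begins at a triple point, whose load $\alpha_c$ is fixed by the teacher alone. They also found that Gaussian hidden units enlarge this region. Their computation of the triple point involves only second moments, and $\alpha_c$ is the threshold of principal component analysis \cite{BBP}. This suggests that any student with centered priors might reach $\alpha_c$ once its temperature is tuned.

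Later results point the same way. Xu, Krzakala and Zdeborov\'a \cite{XKZ} showed that likelihood training of an RBM on spiked data reaches the spectral threshold. In the related symmetric model with binary spins, Pei \cite{Pei}, building on Lopatto \cite{Lopatto}, proved that the threshold is reached at every low temperature. He also proved that cooling can destroy order in $p$-spin models, where the Nishimori temperature remains optimal. For mismatched priors in the symmetric model, Parisi-type variational formulas are known \cite{CCM,GKKZ}. We know of no earlier result that identifies the loss caused by a student prior after optimizing over temperature.

In this paper we show that this loss is unbounded and identify its cause. Let $\lambda=\alpha_c^{-1/2}$ be the signal strength of the teacher, and put
\begin{equation}\label{eq:Istar}
I_*(\alpha,\lambda)=\frac{\alpha}{2}\left[\frac1{\alpha\lambda}-\log\Big(1+\frac1{\alpha\lambda}\Big)\right].
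\end{equation}
Consider a paramagnetic teacher with Gaussian weights and a Gaussian hidden unit, and students with bounded priors at a fixed temperature. We prove the following.
\begin{itemize}
\item Every student that learns has mutual information at least $(I_*-o(1))N$ with the dataset, however small its limiting overlap (Theorem~\ref{thm:lower}).
\item For every $\alpha>\alpha_c$ the constant $I_*$ is optimal (Theorem~\ref{thm:attain}).
\item Ternary weights of fixed density $\rho\to0$ have critical size asymptotic to $\alpha_c/(4\rho\log(1/\rho))$ (Theorem~\ref{thm:sparse}).
\end{itemize}
The constructions work for every paramagnetic teacher of \cite{MT}. So do the lower bounds, with $\lambda$ multiplied by at most $\pi^2/4$.

Two other lines of work are related. A sparse \emph{signal} lowers the squared detection threshold of a spiked Wigner matrix by the factor $4\rho\log(1/\rho)$ \cite{BMVVX,PWB}. The penalty for a sparse \emph{student} turns out to be the reciprocal of this gain. Lower bounds on stored information are also known for arbitrary algorithms of prescribed accuracy \cite{Brown,Attias,NSS}. Our bound is specific to posterior sampling, since a general algorithm can reach a small overlap with a small amount of information. Its proof uses the ultrametric structure of Gibbs measures \cite{Pbook,Pmulti} and does not assume replica symmetry.

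Section~\ref{sec:setting} defines the teachers and students. Section~\ref{sec:free} reduces the free energy to that of a spiked matrix and states the key inequality. Section~\ref{sec:lower} derives the information bound, and Section~\ref{sec:upper} constructs students that match it. The longer derivations are in the appendices.

\section{The Teacher-Student setting}\label{sec:setting}

For $\Omega\in[0,1]$ let $P_\Omega$ be the law of $\sqrt\Omega\,g+\sqrt{1-\Omega}\,\epsilon$, where $g$ is standard Gaussian and $\epsilon$ is an independent uniform sign. Its moment generating function is at most $e^{\theta^2/2}$. Hence a vector $x$ with independent $P_\Omega$ entries satisfies
\begin{equation}\label{eq:subg}
\E\exp\big((a\cdot x)^2/2\big)\le(1-\|a\|^2)^{-1/2}\qquad\text{for }\|a\|<1 .
\end{equation}

\paragraph{The teacher}
Its weights $\hat\xi_i$ are independent with law $P_{\Omega_{\hat\xi}}$. Its hidden and visible priors are $P_{\Omega_{\hat\tau}}$ and $P_{\Omega_s}$, and its inverse temperature is $\hat\beta>0$. Throughout, the teacher is \emph{paramagnetic}: $\hat\beta\Omega_{\hat\tau}<1$. The dataset $S$ is the $M\times N$ matrix whose rows $s^a$ are independent samples from the teacher, with $M/N\to\alpha\in(0,\infty)$. If the teacher's partition function is infinite, which has vanishing probability, we set $S=0$. Define
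\begin{equation}\label{eq:lambda}
\lambda=\hat\beta\,\frac{1-\hat\beta\Omega_{\hat\tau}^2}{(1-\hat\beta\Omega_{\hat\tau})^2},\qquad
\alpha_c=\lambda^{-2},\qquad
\Omega_t=\Omega_{\hat\tau}\frac{1-\hat\beta\Omega_{\hat\tau}}{1-\hat\beta\Omega_{\hat\tau}^2}.
\end{equation}
This $\alpha_c$ is the critical size of \cite{MT}. We also use
\begin{equation}\label{eq:kappa}
\kappa=\Big(\Omega_{\hat\xi}+\frac\pi2(1-\Omega_{\hat\xi})\Big)\Big(\Omega_t+\frac\pi2(1-\Omega_t)\Big)\in\Big[1,\frac{\pi^2}4\Big].
\end{equation}
We call the teacher \emph{Gaussian} if $\Omega_{\hat\xi}=\Omega_{\hat\tau}=1$, whatever its visible prior. In that case $\kappa=1$.

\paragraph{The student}
Given a weight prior $P_\xi$ on $\R^N$, the student draws $\xi$ from
\begin{equation}\label{eq:post}
P(d\xi\,|\,S)\propto P_\xi(d\xi)\,z(\xi)^{-M}\prod_{a=1}^M\E_\tau\exp\Big(\sqrt{\beta/N}\,\tau\,s^a\cdot\xi\Big).
\end{equation}
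Its hidden prior and $\beta\in(0,\infty)$ do not depend on $N$. We absorb $\sqrt\beta$ into $\tau$ and call the resulting law $P_\tau$. We absorb $z^{-M}$ into the weight prior and call the normalized result $\pi_N$. Then $\xi$ is the first component of a sample from the measure proportional to
\begin{equation}\label{eq:gibbs}
\exp\big(\tau^{\top}S\xi/\sqrt N\big)\,\mu_N(d\xi,d\tau),\qquad \mu_N=\pi_N\otimes P_\tau^{\otimes M}.
\end{equation}
We allow any deterministic $\pi_N$, so the spherical regularization of \cite{MT} is included. A student is \emph{admissible} if one of the following holds for some constant $C$.
\begin{enumerate}
\item[(A)] $\pi_N$ is supported on $[-C,C]^N$, and $P_\tau$ has bounded support.
\item[(B)] $\Omega_s=1$, $\pi_N$ is supported on $\{\|\xi\|^2\le CN\}$, and $P_\tau$ is sub-Gaussian.
\end{enumerate}
No symmetry is required.

Performance is measured by the overlap $Q=\hat\xi\cdot\xi/N$. The student \emph{learns} if $\Prob(|Q|\ge\delta)\to1$ for some $\delta>0$, and it \emph{fails} if $Q\to0$ in probability. Below, $c$ and $C$ are positive constants independent of $N$ that may change from line to line.

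\section{Free energy and the overfitting inequality}\label{sec:free}

In this section $\mu_N$ is any probability measure on $\{\|\xi\|^2\le CN,\ \|\tau\|^2\le CN\}$. Write $x=\hat\xi$. Let $t\in\R^M$ have independent $P_{\Omega_t}$ entries and let $W$ be an $M\times N$ standard Gaussian matrix, with $x,t,W$ independent. Define
\begin{equation}\label{eq:ham}
\mathcal H_\gamma(\xi,\tau)=\frac{\tau^\top W\xi}{\sqrt N}+\frac\gamma N(x\cdot\xi)(t\cdot\tau),
\end{equation}
\begin{equation*}
Z(\gamma,u)=\int e^{\mathcal H_\gamma+uNQ^2}d\mu_N,\qquad
\hat Z(u)=\int e^{\tau^\top S\xi/\sqrt N+uNQ^2}d\mu_N .
\end{equation*}
The free energy $F_N(\gamma,u)=N^{-1}\E\log Z(\gamma,u)$ is jointly convex. The next lemma replaces the dataset by a spiked matrix. It follows from Lindeberg's method, as in \cite{KM}, and is proved in \ref{app:reduction}.

\begin{lemma}\label{lem:univ}
Suppose that $\Omega_s=1$, or that all coordinates of $(\xi,\tau)$ are bounded by $C$ under $\mu_N$. There is a coupling under which $N^{-1}\big(\log\hat Z(u)-\log Z(\sqrt\lambda,u)\big)\to0$ in probability for every $u\in\R$.
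\end{lemma}

For a vector $\xi$ independent of $W$, the ratio $\|W\xi\|^2/\|\xi\|^2$ is close to $M$. Our key result is that a Gibbs sample correlated with the signal must raise this ratio to at least $M+N/\lambda-o(N)$.

\begin{proposition}[Overfitting inequality]\label{prop:overfit}
Let $x$ and $t$ be standard Gaussian, let $\gamma>0$, and let $\av{\cdot}$ be the Gibbs average for $e^{\mathcal H_\gamma}\mu_N$. For every $\delta>0$,
\[
\E\av{\one\Big\{|Q|\ge\delta,\ \ \frac{\|W\xi\|^2}{M\|\xi\|^2}\le1+\frac1{\alpha\gamma^2}-\delta\Big\}}\longrightarrow0 .
\]
\end{proposition}

The proof, in \ref{app:overfit}, compares two uses of the susceptibilities $\chi$ and $\chi_\tau$ of the two layers. A nonzero overlap can sustain itself only if $\alpha\gamma^2\chi\chi_\tau=1$. The student responds to the noise through the same susceptibilities, and we show that this raises $\|W\xi\|^2/(M\|\xi\|^2)$ to at least $1+\chi\chi_\tau$.

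\section{Arbitrary student priors: the information bound}\label{sec:lower}

The function $I_*$ in Eq.~\eqref{eq:Istar} is continuous and decreasing in each argument, and $I_*\sim1/(4\alpha\lambda^2)$ as $\alpha\to\infty$. Let $I(\xi;S)$ be the mutual information between the student's sample and the dataset.

\begin{theorem}\label{thm:lower}
Consider any teacher of Section~\ref{sec:setting} and any admissible student.
\begin{enumerate}
\item[(a)] If $\pi_N$ is supported on at most $e^{NH}$ vectors, with $H<I_*(\alpha,\kappa\lambda)$, then the student fails.
\item[(b)] For every $\delta>0$, with no assumption on the size of the support,
\[
\frac1N I(\xi;S)\ \ge\ I_*(\alpha,\kappa\lambda)\;\Prob(|Q|\ge\delta)-o(1).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) In case (B) we may restrict $\mu_N$ to $\|\tau\|^2\le CN$ (see the end of \ref{app:reduction}). Thus Section~\ref{sec:free} applies in both cases. Choose $\gamma'>\sqrt\lambda$ with $H<I_*(\alpha,\kappa\gamma'^2)$.

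First let $x,t$ be Gaussian, and write $F_N^G(\gamma)$ for the free energy at $u=0$. For fixed $\xi\ne0$ the variable $\|W\xi\|^2/\|\xi\|^2$ is $\chi^2_M$. For $y>0$ it exceeds $M(1+y)$ with probability at most $\exp(-\frac M2[y-\log(1+y)])$. Fix $0<\gamma\le\sqrt\kappa\gamma'$ and a small $\delta$. By a union bound, with high probability every nonzero vector in the support satisfies the second inequality in Proposition~\ref{prop:overfit}. Hence $Q\to0$ in probability. The derivative $\partial_\gamma F_N^G=\E\av{Q\,t\cdot\tau/N}$ is uniformly bounded and tends to zero, so
\[
F_N^G(\sqrt\kappa\gamma')=F_N(0,0)+o(1).
\]

Now return to the actual laws of $x$ and $t$. A uniform sign can be written as $\E[\sqrt{\pi/2}\,g\,|\,\mathrm{sign}\,g]$. So a $P_\Omega$ variable is a conditional expectation of a centered Gaussian of variance $\Omega+\frac\pi2(1-\Omega)$. Since $\log Z(\gamma,0)$ is convex in $x$ and convex in $t$, Jensen's inequality gives
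\[
F_N(\gamma',0)\le F_N^G(\sqrt\kappa\gamma')=F_N(0,0)+o(1),\qquad F_N(\sqrt\lambda,0)\ge F_N(0,0).
\]
For small $u_0>0$, Jensen's inequality in $x$ and Eq.~\eqref{eq:subg} give $F_N(0,u_0)\le F_N(0,0)+o(1)$. Put $u=(1-\sqrt\lambda/\gamma')u_0$. The point $(\sqrt\lambda,u)$ lies on the segment from $(\gamma',0)$ to $(0,u_0)$, so by convexity
\[
F_N(\sqrt\lambda,u)-F_N(\sqrt\lambda,0)\le o(1).
\]
The nonnegative variable $N^{-1}\log[Z(\sqrt\lambda,u)/Z(\sqrt\lambda,0)]$ therefore tends to zero in probability. By Lemma~\ref{lem:univ}, so does $N^{-1}\log[\hat Z(u)/\hat Z(0)]$. The latter is at least $u$ times the posterior mean of $Q^2$, so the student fails.

(b) We reduce to (a) by the random sampling argument used in channel simulation \cite{HV,CD}. Let $p(\xi|S)>0$ be the posterior density with respect to $\pi_N$. Put $\bar p(\xi)=\E\,p(\xi|S)$ and $r(\xi,S)=p(\xi|S)/\bar p(\xi)$, so that $I(\xi;S)=\E\log r$. Fix $0<H'<H<I_*(\alpha,\kappa\lambda)$ and let
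\[
A=\{|Q|\ge\delta,\ r\le e^{NH'}\}.
\]

Draw $n=\lfloor e^{NH}\rfloor$ independent vectors $\xi^j$ from $\bar p\,\pi_N$, independently of $(\hat\xi,S)$. Form a new student by replacing $\pi_N$ with the measure proportional to $\sum_j\bar p(\xi^j)^{-1}\delta_{\xi^j}$. It is admissible, and it selects the index $j$ with probability proportional to $r(\xi^j,S)$. Set
\[
Y=\frac1n\sum_j r(\xi^j,S),\qquad Y_A=\frac1n\sum_j r(\xi^j,S)\,\one_A(\xi^j,\hat\xi,S).
\]
Part (a) holds for every sequence of such students, hence uniformly over the choice of the $\xi^j$. Therefore $Y_A/Y\to0$ in probability. Since $\E Y=1$, also $Y_A\to0$ in probability. Given $(\hat\xi,S)$, the variable $Y_A$ has mean $\Prob(A\,|\,\hat\xi,S)$ and variance at most $e^{NH'}/n\to0$. It follows that $\Prob(A)\to0$.

Finally, $r$ is the density of the joint law of $(\xi,S)$ with respect to the product of its marginals, and $-r\log r\le1$. So the negative part of $\log r$ has mean at most $1$, and
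\[
I(\xi;S)\ge NH'\big(\Prob(|Q|\ge\delta)-\Prob(A)\big)-1 .
\]
Let $H'$ increase to $I_*(\alpha,\kappa\lambda)$.
\end{proof}

No such bound holds for general estimators. Suppose that $\xi$ learns and $\|\xi\|^2=N$, and let $g$ be an independent standard Gaussian vector. Then $\sqrt\varepsilon\,\xi+\sqrt{1-\varepsilon}\,g$ still has a nonvanishing overlap, but it carries at most $-\frac N2\log(1-\varepsilon)$ nats about $S$.

\section{Arbitrary student priors: reaching the bound}\label{sec:upper}

\subsection{Transition to the Retrieval Phase}

Fix $v>0$ and an integer $k\ge1$. Let $\nu$ be the law of $\sqrt{v/k}\,(\epsilon_1+\dots+\epsilon_k)$, with independent signs, and take $P_\tau\propto e^{-\tau^2/2}\nu$. This is a bounded symmetric hidden prior. For $k=1$ it is a binary unit at $\beta=v$. Put
\[
\ell(y)=\int e^{\tau y-\tau^2/2}\,\nu(d\tau),\qquad D=\E\,\ell(g)\log\ell(g),\qquad
G=\Big\{\tau:\Big|\tfrac{\|\tau\|^2}M-v\Big|\le N^{-1/4}\Big\}.
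\]
For $\|\xi\|^2=N$, $w=W\xi/\sqrt N$ and $\eta>0$, define
\[
L(\xi)=\int_Ge^{\tau\cdot w-\|\tau\|^2/2}\,\nu^{\otimes M}(d\tau),\qquad
\bar L(\xi)=L(\xi)\,\one\Big\{\prod_a\ell(w_a)\le e^{M(D+\eta)}\Big\}.
\]
Write $R=\xi\cdot\xi'/N$. The following criterion involves only the noise.

\begin{lemma}\label{lem:learn}
Let $\pi_N$ be supported on $[-C,C]^N\cap\{\|\xi\|^2=N\}$. Suppose that there is $\eta>0$ such that, for every $\delta>0$,
\begin{equation}\label{eq:second}
\limsup_{N\to\infty}\frac1N\log\iint_{|R|>\delta}\E\big[\bar L(\xi)\bar L(\xi')\big]\,\pi_N(d\xi)\,\pi_N(d\xi')<0 .
\end{equation}
Then the student learns from every teacher of Section~\ref{sec:setting} with $\alpha\lambda v>1$.
\end{lemma}

The proof is in \ref{app:learn}. The condition $\alpha\lambda v>1$ is the linear instability found in \cite{MT}. Condition~\eqref{eq:second} excludes an earlier transition to a glass, which a linearization cannot detect. In the next two subsections $z(\xi)$ is constant on the support of the weight prior, by symmetry, so $\pi_N=P_\xi$.

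\subsection{The role of the hidden prior}

\begin{theorem}\label{thm:attain}
Consider any teacher of Section~\ref{sec:setting}, and let $\alpha>\alpha_c$ and $H>I_*(\alpha,\lambda)$. There is a student of type (A), with weights supported on at most $e^{NH}$ vectors of $\{\pm1\}^N$, that learns. Consequently, for a Gaussian teacher and $\alpha>\alpha_c$,
\[
\inf\Big\{\liminf_{N\to\infty}\tfrac1NI(\xi;S):\ \text{the student is admissible and learns}\Big\}=I_*(\alpha,\lambda).
\]
\end{theorem}

\begin{proof}
Since $\alpha(\alpha\lambda)^{-2}=\alpha_c/\alpha<1$, we can choose $v>1/(\alpha\lambda)$ with $\alpha v^2<1$ and $\frac\alpha2[v-\log(1+v)]<H$. The number $D$ is the relative entropy of $\tau+g$ with respect to $g$, where $\tau\sim\nu$. As $k\to\infty$ the density of $\tau+g$ converges pointwise to that of $N(0,1+v)$, and it is at most $Ce^{-cy^2}$ uniformly in $k$. Hence $D\to\frac12[v-\log(1+v)]$. Fix $k$ and $\eta$ with $\alpha(D+\eta)<H$.

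Take $\alpha v^2<a<a'<1$ and $n=\lfloor e^{NH}\rfloor$. For independent uniform vectors in $\{\pm1\}^N$, Eq.~\eqref{eq:subg} gives $\E e^{a'NR^2/2}\le(1-a')^{-1/2}$. So there exist $\xi^1,\dots,\xi^n\in\{\pm1\}^N$ whose overlaps satisfy
\[
n^{-2}\sum_{i\ne j}e^{a'NR_{ij}^2/2}\le(1-a')^{-1/2}.
\]
Let $\pi_N$ be their empirical measure. The terms $i=j$ contribute at most $e^{M(D+\eta)}/n$ to the integral in \eqref{eq:second}, which is exponentially small. For the other terms we use $\int e^{\theta\tau}d\nu\le e^{v\theta^2/2}$. For large $N$,
\[
\E[L(\xi)L(\xi')]=\iint_{G\times G}e^{R\,\tau\cdot\tau'}d\nu^{\otimes M}d\nu^{\otimes M}
\le e^{Mv(v+N^{-1/4})R^2/2}\le e^{aNR^2/2}.
\]
These terms contribute at most $Ce^{-(a'-a)N\delta^2/2}$, so Lemma~\ref{lem:learn} applies. The last claim follows from $I(\xi;S)\le NH$ and Theorem~\ref{thm:lower}(b).
\end{proof}

As $k\to\infty$ and $v\downarrow1/(\alpha\lambda)$, this hidden prior becomes a Gaussian unit at temperature $1/\beta=1+\alpha\lambda$. That is the retrieval line of the Gaussian student in \cite{MT}. For Gaussian teachers, the advantage of Gaussian hidden units observed there thus has an exact form: no admissible hidden prior lets a student learn while storing less than nearly Gaussian ones do.

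\subsection{The role of the weight prior}

Let $K=\lfloor\rho N\rfloor$. Let $\Sigma_\rho$ be the set of vectors with exactly $K$ nonzero entries, each equal to $\pm\sqrt{N/K}$. The \emph{sparse student} has the uniform prior on $\Sigma_\rho$. Up to rounding, this is the spherical regularization of the centered, unit-variance prior
\begin{equation}\label{eq:ternary}
(1-\rho)\,\delta_0+\frac\rho2\big(\delta_{1/\sqrt\rho}+\delta_{-1/\sqrt\rho}\big).
\end{equation}

\begin{theorem}\label{thm:sparse}
Fix a teacher of Section~\ref{sec:setting} and $\varepsilon\in(0,1)$, and put
\[
\alpha_\rho=\frac{\alpha_c}{4\rho\log(1/\rho)} .
\]
For all sufficiently small $\rho$ the following hold.
\begin{enumerate}
\item[(a)] If $\alpha\le(1-\varepsilon)\alpha_\rho/\kappa^2$, the sparse student fails for every admissible hidden prior and every $\beta\in(0,\infty)$.
\item[(b)] If $\alpha\ge(1+\varepsilon)\alpha_\rho$, the sparse student with a binary hidden unit and $\beta=(1+\varepsilon)^{1/4}/(\alpha\lambda)$ learns.
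\end{enumerate}
For a Gaussian teacher its critical size is therefore $(1+o(1))\alpha_\rho$ as $\rho\to0$.
\end{theorem}

\begin{proof}
Write $\omega=\log(1/\rho)$.

(a) As $\rho\to0$ we have $\lim_NN^{-1}\log|\Sigma_\rho|=(1+o(1))\rho\omega$. At the largest allowed $\alpha$ we have $I_*(\alpha,\kappa\lambda)=(1+o(1))\rho\omega/(1-\varepsilon)$. Since $I_*$ decreases in $\alpha$, Theorem~\ref{thm:lower}(a) applies.

(b) We check \eqref{eq:second} by a truncated second moment, in the spirit of \cite{BMVVX,PWB}. Take $k=1$, $v=\beta$ and $\eta=v^3$. Then $\alpha\lambda v>1$, $v=O(\rho\omega)$, and
\begin{equation}\label{eq:budget}
\alpha v^2/4\le(1+\varepsilon)^{-1/2}\rho\omega .
\end{equation}
Put $\psi(r)=\min(4r^2,|r|)$.

Under $\pi_N^{\otimes2}$, the variable $KR$ is a sum of $J$ independent signs, where $J$ is the size of the intersection of the two supports. Hoeffding's comparison of sampling with and without replacement \cite{Hoeffding} gives
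\[
\E e^{\theta KR}=\E(\cosh\theta)^J\le\exp\big(K\rho(\cosh\theta-1)\big).
\]
For $y\in[0,1]$ we have $\rho(\cosh(y\omega)-1)\le y^2\rho(\cosh\omega-1)\le y^2/2$. Taking $\theta=\omega\min(1,4r)$ yields
\begin{equation}\label{eq:tail}
\Prob(|R|\ge r)\le2\exp\big(-K(\omega-2)\psi(r)\big).
\end{equation}

Next we claim that, with an absolute constant $C$,
\begin{equation}\label{eq:pair}
\E[\bar L(\xi)\bar L(\xi')]\le\exp\Big(\frac{Mv^2}4(1+Cv)\,\psi(R)\Big).
\end{equation}
Here $L=\prod_a\ell(w_a)$. For $|R|\le1/4$ the claim follows from $\E[LL']=\cosh(vR)^M\le e^{Mv^2R^2/2}$. For larger $|R|$, expand
\[
\log\ell(y)=\log\cosh(\sqrt v\,y)-\frac v2=\frac v2(y^2-1)-\frac{v^2}{12}y^4+O(v^3y^6).
\]
Let $g,g'$ be standard Gaussians with correlation $R$. Uniformly in $R$ and in $s\in[\frac12,1]$,
\[
D=\frac{v^2}4+O(v^3),\qquad
\log\E\big(\ell(g)\ell(g')\big)^s=\frac{v^2}2\big(s^2(1+R^2)-s\big)+O(v^3).
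\]
Choose $s=1/(1+R^2)$, so that the second expression is $O(v^3)$. We have $\bar L\le L^se^{(1-s)M(D+\eta)}$ and $2(1-s)\le|R|$. Hence $\E[\bar L\bar L']\le\exp(M|R|v^2/4+CMv^3)$, which proves \eqref{eq:pair} for $|R|\ge1/4$.

For small $\rho$, Eq.~\eqref{eq:budget} gives $\frac14\alpha v^2(1+Cv)<\rho(\omega-2)$. The overlap $R$ takes at most $2K+1$ values, so \eqref{eq:tail} and \eqref{eq:pair} imply \eqref{eq:second}.
\end{proof}

The failure in (a) comes from imposing sparsity during training. For any $\alpha>\alpha_c$, take the binary output of Theorem~\ref{thm:attain}, keep $K$ coordinates at random and rescale. The result lies in $\Sigma_\rho$ and has overlap $\sqrt\rho\,Q+o(1)$.

\subsection{Removing the spherical regularization}

With independent weights and the factor $z^{-M}$, the student is free to choose its own density. Its critical size is still unbounded as $\rho\to0$.

\begin{corollary}\label{cor:iid}
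Fix a teacher of Section~\ref{sec:setting} and $\alpha_0<\infty$. Consider the posterior \eqref{eq:post} with the teacher's visible prior and independent weights of law \eqref{eq:ternary}. If $\rho$ is small enough, this student fails for every $\alpha\le\alpha_0$, every bounded hidden prior and every $\beta\in(0,\infty)$.
\end{corollary}

\begin{proof}
Choose $f>0$ so small that there are at most $e^{NH}$ ternary vectors with at most $fN$ nonzero entries, for some $H<I_*(\alpha_0,\kappa\lambda)$. By Theorem~\ref{thm:lower}(a), it suffices to show that the posterior concentrates on these vectors.

Let $\Prob_0$ make the entries of $S$ independent with law $P_{\Omega_s}$. The factor multiplying $P_\xi$ in \eqref{eq:post} is a likelihood ratio with respect to $\Prob_0$. So the total weight $V$ of the remaining vectors satisfies $\E_0V\le2^N\rho^{fN}$.

The teacher's likelihood ratio is at most $\exp(\hat\beta\|S\hat\xi\|^2/2N)$, because its partition function is at least $1$. Given $\hat\xi$ in the event $E_N$ of \ref{app:reduction}, the variables $s^a\cdot\hat\xi/\sqrt N$ are independent with bounded fourth moments. Thus this ratio is at most $e^{C_0M}$ with high probability, where $C_0$ depends only on the teacher. For small $\rho$,
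\[
\Prob(V>e^{-N})\le o(1)+e^{C_0M+N}2^N\rho^{fN}\to0 .
\]
The vector $\xi=0$ alone has weight $(1-\rho)^N\ge2^{-N}$, which completes the proof.
\end{proof}

\section{Conclusions}

An admissible student can retrieve the signal only by storing a definite amount of information about its examples. For Gaussian teachers this amount is exactly $I_*(\alpha,\lambda)$ nats per weight. When $\alpha>\alpha_c$ it is less than $1/4$, and hence less than the entropy of a binary weight. This is why the obstruction does not appear in the family of \cite{MT}, and our results do not contradict their prediction there. They show that it cannot extend to all centered, unit-variance priors, and they give the exact asymptotic penalty for a fixed small density.

Three cases remain open. For non-Gaussian teachers the two bounds on the critical size differ by the factor $\kappa^2\le\pi^4/16$. With non-Gaussian visible units we have not treated unbounded student priors. Finally, the temperature is arbitrary but fixed as $N\to\infty$, so exact likelihood maximization is not covered.

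\appendix

\section{Reduction to the spiked matrix}\label{app:reduction}

\subsubsection*{Teacher normalization}
The event $E_N=\{|\|x\|^2/N-1|\le N^{-1/4},\ \sum_ix_i^4\le4N\}$ has probability tending to one, and we work on it. The cumulant generating function of the visible prior,
\[
\Lambda(\theta)=\Omega_s\theta^2/2+\log\cosh(\sqrt{1-\Omega_s}\,\theta),
\]
lies between $\theta^2/2-\theta^4/12$ and $\theta^2/2$. Given $x$, the teacher's hidden variables $\hat\tau_a$ are independent. Their density with respect to $P_{\Omega_{\hat\tau}}$ is proportional to $\exp\sum_i\Lambda\big((\hat\beta/N)^{1/2}x_i\hat\tau\big)$.

Uniformly on $E_N$, this function converges pointwise to $e^{\hat\beta\hat\tau^2/2}$. For large $N$ it is dominated by $e^{\beta'\hat\tau^2/2}$, for some $\beta'$ with $\beta'\Omega_{\hat\tau}<1$. So the law of $\hat\tau_a$ converges, with all its moments, to the law proportional to $e^{\hat\beta\hat\tau^2/2}P_{\Omega_{\hat\tau}}$. Completing the square shows that the limit is an equal mixture of Gaussians with means $\pm\sqrt{1-\Omega_{\hat\tau}}/(1-\hat\beta\Omega_{\hat\tau})$ and variance $\Omega_{\hat\tau}/(1-\hat\beta\Omega_{\hat\tau})$. This is the law of $(\lambda/\hat\beta)^{1/2}t_a$.

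The quantile coupling, given $x$, therefore produces $t$ independent of $x$ with $\|\hat\beta^{1/2}\hat\tau-\sqrt\lambda\,t\|=o(\sqrt N)$ in probability.

\subsubsection*{Proof of Lemma~\ref{lem:univ}}
Condition on $(x,\hat\tau)$, and let $\Theta$ be the matrix with entries $\theta_{ai}=(\hat\beta/N)^{1/2}\hat\tau_ax_i$. The entries $s_i^a$ are independent, with laws proportional to $e^{\theta_{ai}s}P_{\Omega_s}(ds)$. If $\Omega_s=1$, then $S=\Theta+W$ exactly.

Otherwise $s_i^a-\theta_{ai}$ has mean $O(|\theta_{ai}|^3)$, second moment $1+O(\theta_{ai}^2)$ and third absolute moment $O(1+|\theta_{ai}|^3)$. Since the coordinates of $(\xi,\tau)$ are bounded, the $j$-th derivative of $\log\hat Z(u)$ in one entry is $O(N^{-j/2})$ for $j\le3$. Replace the entries one at a time by $\theta_{ai}+W_{ai}$, expanding around $\theta_{ai}$. The conditional mean of $\log\hat Z(u)$ changes by at most
\[
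C\sum_{a,i}\Big(N^{-1/2}|\theta_{ai}|^3+N^{-1}\theta_{ai}^2+N^{-3/2}\Big),
\]
whose expectation on $E_N$ is $O(\sqrt N)$. Before and after the replacement, the conditional variance is $O(N)$ by the Efron--Stein inequality.

In both cases we may thus replace $S$ by $\Theta+W$. Replacing $\hat\beta^{1/2}\hat\tau$ by $\sqrt\lambda\,t$ then changes the exponent by at most $\|\hat\beta^{1/2}\hat\tau-\sqrt\lambda\,t\|\,\|\tau\|\,|Q|$. This is $o(N)$ in probability, uniformly in $(\xi,\tau)$. \qed

\subsubsection*{Truncation in case (B)}
With high probability $\|S\|_{\rm op}\le C\sqrt N$, so $y=S\xi/\sqrt N$ has $\|y\|^2\le CN$ for all $\xi$ in the support. Given $\xi$, the law of $\tau$ is proportional to $e^{\tau\cdot y}P_\tau^{\otimes M}$. By Jensen's inequality its normalization is at least $e^{-CN}$. Choose $c$ with $\int e^{2c\tau^2}dP_\tau<\infty$, and use $\tau\cdot y\le c\|\tau\|^2+\|y\|^2/(4c)$. The conditional probability of $\|\tau\|^2>C'N$ is then at most $e^{CN-cC'N}$. For large $C'$, restricting to $\|\tau\|^2\le C'N$ changes the posterior by $o(1)$ in total variation.

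\section{Derivation of the overfitting inequality}\label{app:overfit}

Put $w=W\xi/\sqrt N$ and
\[
O=\Big(\frac{x\cdot\xi}N,\ \frac{t\cdot\tau}M,\ \frac{\|\xi\|^2}N,\ \frac{\|\tau\|^2}M,\ \frac{\|w\|^2}M\Big).
\]
We have $|O|\le C\,\Xi^2$, where $\Xi=1+(\|W\|_{\rm op}+\|x\|+\|t\|)/\sqrt N$ has bounded moments of every order.

Suppose that Proposition~\ref{prop:overfit} is false. Along a subsequence, the law of $O$ under $\E\av\cdot$ then converges to a limit whose support contains a point $O^*=(m,m_\tau,d,d_\tau,e)$ with
\begin{equation}\label{eq:bad}
|m|\ge\delta,\qquad e\le\Big(1+\frac1{\alpha\gamma^2}-\delta\Big)d .
\end{equation}
By the Cauchy--Schwarz inequality, $d\ge m^2>0$. We derive a contradiction.

\subsubsection*{Fixing the order parameters}
Let $\Delta_N=-N^{-1}\log\av{\exp(-N|O-O^*|^2)}\ge0$. The gradients of $\mathcal H_\gamma$ and of $N|O-O^*|^2$ in $(W,x,t)$ have norm at most $C\sqrt N\,\Xi^3$. By the Gaussian Poincar\'e inequality, the log partition functions with and without the penalty $-N|O-O^*|^2$ have variance $O(N)$. Hence $\mathrm{Var}\,\Delta_N\to0$.

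For each $\varepsilon>0$ there is $c>0$ such that, for large $N$, the Gibbs mass of $\{|O-O^*|<\varepsilon\}$ is at least $c$ with probability at least $c$. On that event $\Delta_N\le\varepsilon^2+o(1)$. Therefore $\E\Delta_N\to0$.

We now add to the penalized Hamiltonian the two-species perturbation of Panchenko \cite[Section 3]{Pmulti}. We build it from the unit vectors $\xi/\|\xi\|$ and $\tau/\|\tau\|$, using a fixed unit vector when the denominator vanishes. It is an independent centered Gaussian process of variance $O(N^{2/3})$. For suitable parameters, every limit law of the overlaps of these unit vectors satisfies the multi-species Ghirlanda--Guerra identities \cite[Theorems 2 and 3]{Pmulti}. The proof of that statement is the one of \cite[Theorem 3.2]{Pbook}; see \cite[Appendix A]{BS} for general configuration spaces. It needs only constant self-overlaps and fluctuations $O(\sqrt N)$ of the perturbed log partition function, uniformly in the parameters. The Poincar\'e bound above provides the latter.

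Let $\av\cdot'$ be the Gibbs average with both the penalty and the perturbation. The perturbation changes expected log partition functions by $O(N^{2/3})$. By Jensen's inequality,
\[
\E\av{|O-O^*|^2}'\le\frac1N\E\log\av{e^{N|O-O^*|^2}}'=\E\Delta_N+o(1)\to0 .
\]
Thus $O\to O^*$ under $\E\av\cdot'$, in $L^p$ for every finite $p$.

\subsubsection*{Structure of the overlaps}
From now on $\E$ stands for $\E\av\cdot'$. For replicas $l,l'$ define
\[
R_{ll'}=\frac{\xi^l\cdot\xi^{l'}}N,\qquad T_{ll'}=\frac{\tau^l\cdot\tau^{l'}}M,\qquad B_{ll'}=\frac{w^l\cdot\tau^{l'}}M .
\]
Pass to a further subsequence along which these arrays converge in law, and keep the same symbols for the limit. All their moments converge. The limits $R$ and $T$ are $d$ and $d_\tau$ times the overlaps of the unit vectors, so the Ghirlanda--Guerra identities give the following.
\begin{enumerate}
\item[(i)] Given $(R_{12},T_{12})$, the pair $(R_{13},T_{13})$ is distributed as an equal mixture of $(R_{12},T_{12})$ and an independent copy of it. By symmetry the same holds for $(R_{23},T_{23})$.
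\item[(ii)] $0\le R_{12}\le d$ and $0\le T_{12}\le d_\tau$, by Talagrand's positivity principle \cite[Theorem 2.16]{Pbook}.
\item[(iii)] $R_{ll'}$ and $T_{ll'}$ are nondecreasing functions of one array $U_{ll'}$, and the two smallest of $U_{12},U_{13},U_{23}$ are equal. These are Panchenko's synchronization and ultrametricity theorems, \cite[Theorem 4]{Pmulti} and \cite[Theorem 2.14]{Pbook}.
\end{enumerate}
Set $\chi=d-\E R_{12}$ and $\chi_\tau=d_\tau-\E T_{12}$.

\subsubsection*{Integration by parts}
Writing $O_1,\dots,O_5$ for the components of $O$, the penalized Hamiltonian has derivatives
\begin{align*}
\partial_{x_i}&:\quad\Big(\gamma\tfrac MNO_2-2(O_1-m)\Big)\xi_i,\\
\partial_{t_a}&:\quad\Big(\gamma O_1-2\tfrac NM(O_2-m_\tau)\Big)\tau_a,\\
\partial_{W_{ai}}&:\quad\Big(\tau_a-4\tfrac NM(O_5-e)w_a\Big)\xi_i/\sqrt N .
\end{align*}
In each identity below, the terms from the penalty are components of $O-O^*$ multiplied by quantities bounded by a power of $\Xi$. They vanish in the limit.

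Gaussian integration by parts in $x$ and in $t$, applied to $\E O_1$ and $\E O_2$, gives $m=\alpha\gamma m_\tau\chi$ and $m_\tau=\gamma m\chi_\tau$. Since $m\ne0$,
\begin{equation}\label{eq:marginal}
\chi\chi_\tau=\frac1{\alpha\gamma^2}.
\end{equation}
Integration by parts in $W$, applied to one factor $w^1$, gives for any polynomial $f$
\begin{align}
e&=d+\E[d\,B_{11}-R_{12}B_{12}],\label{eq:ibp1}\\
\E B_{11}&=d\,d_\tau-\E[R_{12}T_{12}],\label{eq:ibp2}\\
\E[f(R_{12})B_{12}]&=\E\big[f(R_{12})\,(d\,T_{12}+d_\tau R_{12}-2R_{13}T_{23})\big].\label{eq:ibp3}
\end{align}
By symmetry and (i), $2\E[R_{13}T_{23}]=\E[R_{12}T_{12}]+\E R_{12}\,\E T_{12}$. Equations \eqref{eq:ibp2} and \eqref{eq:ibp3} with $f=1$ then give $\E[B_{11}-B_{12}]=\chi\chi_\tau$. So \eqref{eq:ibp1} becomes
\begin{equation}\label{eq:e}
e=d\,(1+\chi\chi_\tau)+\E[(d-R_{12})B_{12}].
\end{equation}

\subsubsection*{Sign of the remainder}
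Start from the identity
\[
R_{13}T_{23}=R_{13}T_{12}+R_{12}T_{23}-R_{12}T_{12}+(R_{12}-R_{13})(T_{12}-T_{23}).
\]
The last product is at most $(R_{12}-R_{13})_+T_{12}$. If $R_{13}\le R_{12}$, this follows from $T_{23}\ge0$. If $R_{13}>R_{12}$, then (iii) gives $U_{13}>U_{12}=U_{23}$, so the product is zero.

Now condition on $(R_{12},T_{12})=(R,T)$. By (i) and (ii), the conditional mean of $(R-R_{13})_+$ is at most $\frac12(d-\E R_{12})$. Using (i) for the other terms,
\begin{align*}
2\,\E[R_{13}T_{23}\,|\,R,T]&\le(R+\E R_{12})T+R(T+\E T_{12})-2RT+(d-\E R_{12})T\\
&=d\,T+R\,\E T_{12}\ \le\ d\,T+d_\tau R .
\end{align*}
Equation \eqref{eq:ibp3} with $f(R)=d-R\ge0$ shows that the last term in \eqref{eq:e} is nonnegative. With \eqref{eq:marginal} we obtain $e\ge d\,(1+1/(\alpha\gamma^2))$. This contradicts \eqref{eq:bad} and proves Proposition~\ref{prop:overfit}. \qed

\section{Derivation of the retrieval criterion}\label{app:learn}

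Multiplying $\mu_N$ by a constant does not affect the posterior or Lemma~\ref{lem:univ}. We take $\mu_N=\pi_N\otimes(e^{-\tau^2/2}\nu)^{\otimes M}$, so that $\E Z(0,0)=1$.

\subsubsection*{The student without signal}
Let $Z_G=\int L\,d\pi_N$ and $\bar Z=\int\bar L\,d\pi_N$. Then $\E Z_G=\nu^{\otimes M}(G)\to1$. Since $L\le\prod_a\ell(w_a)$, Cram\'er's bound under the law tilted by $\prod_a\ell(w_a)$ gives $\E(Z_G-\bar Z)\le e^{-cN}$.

For two configurations with overlaps $R$ and $T=\tau\cdot\tau'/M$, the product of the factors $e^{\tau\cdot w-\|\tau\|^2/2}$ has mean $e^{MRT}$. On $G\times G$ we have $|T|\le2v$ for large $N$. With \eqref{eq:second}, this gives $\E\bar Z^2\le e^{2v\delta M}+1$ for every $\delta>0$ and large $N$. By the Paley--Zygmund inequality, $\Prob(Z_G\ge1/4)\ge e^{-o(N)}$. The function $\log Z_G$ is $C\sqrt N$-Lipschitz in $W$, and $\E Z_G\le1$. Gaussian concentration therefore gives $N^{-1}\log Z_G\to0$ in $L^1$.

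Let $\av\cdot_0$ be the Gibbs average for $\mathcal H_0$ restricted to $\tau\in G$. We claim that for every $\delta>0$ there is $c>0$ such that, with high probability,
\begin{equation}\label{eq:para}
\av{\one\{|R|+|T|>2\delta\}}_0\le e^{-cN}.
\end{equation}
Take $0<\delta'\le\delta$. The pairs with $|R|>\delta'$ have total weight at most
\[
\iint_{|R|>\delta'}\bar L\bar L'\,d\pi_N\,d\pi_N+2Z_G(Z_G-\bar Z),
\]
which is exponentially small with high probability by Markov's inequality. By Hoeffding's inequality, the pairs with $|R|\le\delta'$ and $|T|>\delta$ have mean weight at most $2\exp(2v\delta'M-c\delta^2M)$. This is exponentially small for small $\delta'$. Dividing by $Z_G^2=e^{o(N)}$ proves \eqref{eq:para}.

\subsubsection*{Response to the signal}
Put $X=x\cdot\xi/N$, $Y=t\cdot\tau/(N\sqrt{\alpha v})$ and $\theta=\sqrt{\alpha\lambda v}>1$. Then $\mathcal H_{\sqrt\lambda}=\mathcal H_0+N\theta XY$. The functional $\Phi(f)=N^{-1}\E\log\av{e^{Nf}}_0$ is convex. On $G$ we have $\|\tau\|^2/(N\alpha v)=1+o(1)$, so Jensen's inequality and \eqref{eq:subg} give
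\begin{equation}\label{eq:quad}
\Phi\big(s(X^2+Y^2)/2\big)\le o(1)\qquad\text{for }0<s<1 .
\end{equation}

Next consider $\Phi(h(X+Y))$ for small $h>0$. The third derivatives of $\log\av{e^{Nh(X+Y)}}_0$ in each $x_i$ and $t_a$ are $O(h^3)$. Replacing $x,t$ by Gaussians therefore changes $\Phi$ by $O(h^3)$. For Gaussian $x,t$, integration by parts gives
\[
\partial_h\Phi\big(h(X+Y)\big)=h\,\big(\E\av{2-R-T/v}_h+o(1)\big),
\]
where $\av\cdot_h$ is the tilted average. With high probability the tilt multiplies two-replica probabilities by at most $e^{ChN}$. So for each $\delta$, the bound \eqref{eq:para} persists, with a smaller $c$, for all small $h$. Hence
\begin{equation}\label{eq:lin}
\liminf_{N\to\infty}\Phi\big(h(X+Y)\big)\ge h^2-o(h^2)\qquad(h\to0).
\end{equation}

Choose $b$ with $\frac12<b<\theta/(1+\theta)$. Put $p=b/\theta$ and $s=b/(1-p)<1$. Then
\[
h(X+Y)-\frac{h^2}{2b}\ \le\ \frac b2(X+Y)^2=p\,\theta XY+(1-p)\,\frac s2(X^2+Y^2).
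\]
By convexity, \eqref{eq:quad} and \eqref{eq:lin},
\[
p\,\liminf_N\Phi(\theta XY)\ge\Big(1-\frac1{2b}\Big)h^2-o(h^2),
\]
which is positive for small $h$. Since $Z(\sqrt\lambda,0)\ge Z_G\av{e^{N\theta XY}}_0$, we get $\liminf_NF_N(\sqrt\lambda,0)>0$.

\subsubsection*{From the free energy to the overlap}
By the Efron--Stein inequality, $\log Z(\sqrt\lambda,0)$ has variance $O(N)$. So $Z(\sqrt\lambda,0)\ge e^{3c_0N}$ with high probability, for some $c_0>0$. For $u>0$, the inequality $\theta XY-uX^2\le\theta^2Y^2/(4u)$ gives $Z(\sqrt\lambda,-u)\le e^{CN/u}Z(0,0)$ with high probability. For large $u$ this is at most $e^{c_0N}$ with high probability, because $\E Z(0,0)=1$.

By Lemma~\ref{lem:univ}, $\hat Z(-u)/\hat Z(0)\le e^{-c_0N}$ with high probability. The posterior mass of $\{|Q|<\delta\}$ is then at most $e^{(u\delta^2-c_0)N}$, which tends to zero for small $\delta$. This proves Lemma~\ref{lem:learn}. \qed

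\end{document}
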